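# Ultimate Ruin and Convex Optimization: Quasiconvexity for Lévy Portfolios without Upward Jumps

Claude

*Autonomous unpublished manuscript*

## Abstract

The probability of ruin is usually treated as a nonconvex risk function. We show that on an infinite horizon it has a convex structure. Let the reserve be a Lévy process without upward jumps, for instance a Cramér–Lundberg process, with a finite positive mean and with increments concave in a static decision. Then the odds of ultimate ruin, multiplied by the expected profit, are jointly convex in the decision and the initial capital. Consequently ruin constraints define convex sets, and the capital required for a given ruin probability is subadditive, however simultaneous claims depend on one another.

For random walks with concave increments and positive mean, the same convexity holds after a particular smoothing over the initial capital. If the gain per period is at most $c$, this gives decisions which, with extra capital $\kappa c$, $0<\kappa\le1$, are within the factor $1/\kappa$ of the smallest ruin probability. For $\kappa<1$, improving this factor is NP-hard under the Unique Games Conjecture. Under second moment conditions, a stochastic quasigradient procedure reaches the global minimum at the rate $N^{-1/2}$, for the Cramér–Lundberg ruin probability and for the smoothed ruin probability of a random walk. On a finite horizon even constant factor approximation is NP-hard.

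## 1 Introduction

An insurer exposed to catastrophes has to select coverages, reinsurance and investments so that insolvency remains unlikely. Let $x$ be a decision from a convex set $X\subseteq R^n$, $u\ge0$ the initial capital, and $S_t(x)$ the cumulative gain, with $S_0(x)=0$. The probability of ultimate ruin and the expected profit per unit of time are

$$\psi(x,u)=\mathbf P\{u+S_t(x)<0\ \text{ for some } t\},\qquad m(x)=\mathbf ES_1(x).$$

Ermoliev and Norkin [6] study such risk functions on a finite horizon as expectations of discontinuous utilities. They smooth them over the initial capital and look for stationary points by a stochastic quasigradient method. They also point out that a chance constraint can be approximated by a penalty on ex-post borrowing, and they conclude that concavity cannot in general be relied on in risk-adjusted welfare analysis. The next example shows that the horizon matters here.

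**Example 1.1** (Diversification and the horizon). Let the capital and the premium rate equal 1. Two regions are hit by independent Poisson streams of catastrophes, each of rate $q<1/6$. A catastrophe in region $i$ costs $6x_i$. The probability of ruin before time 1 is $1-e^{-q}$ at $x=(1,0)$ and at $x=(0,1)$, but it is $1-e^{-2q}$ at $x=(1/2,1/2)$. So it is not quasiconvex. The probabilities of ultimate ruin are $1-(1-6q)e^{q}$ and $1-(1-6q)e^{2q}$, respectively, and now diversification helps.

We prove that the second behavior is the rule. Suppose that $S(x)$ is a Lévy process without upward jumps, its increments are concave in $x$, and $0<m(x)<\infty$. Our main result, Theorem 4.1, states that

$$\Lambda(x,u)=m(x)\,\frac{\psi(x,u)}{1-\psi(x,u)}\quad\text{is jointly convex in }(x,u). \tag{1}$$

Thus, for $\beta<1$, the requirement $\psi(x,u)\le\beta$ is *exactly* the convex constraint

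$$(1-\beta)\Lambda(x,u)-\beta m(x)\le0. \tag{2}$$

The claims need no density and no moment beyond the first. Claims caused by the same event may have any joint distribution.

Convexity of a chance constraint is normally derived from logarithmic concavity of the underlying distribution or a related property [13]. Otherwise one uses a conservative substitute, such as the conditional value at risk [15] or, in ruin theory, the adjustment coefficient [17], [1]. The capital needed to achieve $\psi\le\beta$ was studied as a risk measure in [16], and its allocation in [4]. Diversification benefits for this measure and a related one were obtained in special cases in [16], [12]. Convexity of $\psi$ in the capital alone holds under shape conditions on the claims [18]. For finite horizons, failures of diversification are described in [11].

Our method is closest to queueing theory. There $\Lambda$ is the rate of lost work in a finite buffer. For compound Poisson input this interpretation is classical (see [19], and [2] for loss rates of Lévy processes). Kumaran, Mandjes and Stolyar [8] proved that fluid loss is jointly convex in the buffer size and the service rate. We use convexity in the whole input path, which follows from a known representation of losses [10, Chapter 9]. To our knowledge these facts have not previously been combined to obtain convexity of ruin constraints. We give a self-contained derivation, through an identity that holds for every random walk with a finite positive mean.

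Section 2 describes the models. Section 3 shows that the long-run rate of ex-post borrowing is convex and determines a ruin probability smoothed over the initial capital. Section 4 derives (1), the subadditivity of capital, and two-sided bounds in discrete time with bounded gains. Section 5 shows that the discrete time bounds are sharp and that the finite horizon problem is intractable. Section 6 gives a globally convergent procedure for random walks and Cramér–Lundberg processes with second moments.

## 2 Examples

The decision is chosen at time zero and is kept fixed. The following assumption is in force throughout.

**Assumption A.** *(i) For all $s<t$ and every outcome, $S_t(x)-S_s(x)$ is concave in $x\in X$.*

*(ii) For every $x\in X$, $S_1(x)$ is integrable and $m(x)>0$.*

Since $m$ is concave, restricting attention to decisions with $m(x)>0$ preserves the convexity of $X$.

### 2.1 Continuous time risk process

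In the *continuous time model*, $S(x)$ is, for each $x$, a Lévy process without upward jumps. The main case is the Cramér–Lundberg process

$$S_t(x)=\pi(x)t-\sum_{i=1}^{N_t}Z(x,\omega_i). \tag{3}$$

Here $N_t$ is a Poisson process of rate $\lambda$, and the catastrophe scenarios $\omega_i$ are independent and identically distributed (i.i.d.) and independent of it. The net premium rate $\pi(x)$ is concave, and the retained claim $Z(x,\omega)\ge0$ is convex in $x$.

For example, $Z(x,\omega)=\sum_jx_jZ_j(\omega)$, where $x_j$ is the share held in a region, a line of business or a reinsurance layer. The losses $Z_j(\omega)$ may be dependent in any way. Constant amounts invested in assets with Brownian returns add a term linear in $x$, and are also covered by the continuous time model.

### 2.2 Discrete time risk process

In the *discrete time model*,

$$S_t(x)=g_1(x)+\dots+g_t(x),\qquad t=1,2,\dots, \tag{4}$$

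and for each $x$ the gains $g_t(x)$ are i.i.d. This is the risk process of [6] with stationary independent periods. If the gain is a premium minus nonnegative claims, then $g_t(x)\le c$, where $c$ bounds the premium of one period.

### 2.3 Required capital and the stability criterion

For $0<\beta<1$ the *required capital* [16] is

$$U_\beta(x)=\min\{u\ge0:\ \psi(x,u)\le\beta\}.$$

It is the value at risk of the maximal loss $\sup_t(-S_t(x))$.

The *stability criterion* of [6] is the probability that the reserve never falls below $1-\epsilon$ times its mean. On an infinite horizon it is the survival probability for the capital $\epsilon u$ and the gains $S_t(x)-(1-\epsilon)m(x)t$. If $S_t(x)$ is affine in $x$, these gains again satisfy Assumption A.

## 3 Recourse functions

Consider an auxiliary company that keeps its reserve in $[0,u]$. It covers each deficit by an injection of money, which plays the role of ex-post borrowing, and it pays out each excess over $u$ as a dividend. For a sequence of payments $\xi_1,\xi_2,\dots$ put $Y_0=u$ and

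$$I_j=(Y_{j-1}+\xi_j)^-,\qquad D_j=(Y_{j-1}+\xi_j-u)^+,\qquad Y_j=Y_{j-1}+\xi_j+I_j-D_j, \tag{5}$$

where $a^\pm=\max\{\pm a,0\}$. Let $L_N=I_1+\dots+I_N$.

### 3.1 Pathwise relations

The first lemma is the loss representation mentioned in the Introduction.

**Lemma 3.1** (Total injection). *We have*

$$L_N=\max_{\mathcal J}\ \sum_{J\in\mathcal J}\Big(-u-\sum_{j\in J}\xi_j\Big), \tag{6}$$

*where $\mathcal J$ runs over all families, possibly empty, of disjoint intervals of $\{1,\dots,N\}$.*

**Proof.** For $J=\{a+1,\dots,b\}$, equation (5) gives

$$\sum_{j\in J}I_j=Y_b-Y_a+\sum_{j\in J}D_j-\sum_{j\in J}\xi_j\ \ge\ -u-\sum_{j\in J}\xi_j. \tag{7}$$

Hence $L_N$ is at least the right-hand side of (6). Equality holds in (7) if $Y_a=u$, $I_b>0$ and $D_j=0$ for $a<j<b$, because then $Y_b=0$ and $D_b=0$.

Cut $\{1,\dots,N\}$ after each index $j$ with $Y_j=u$. Every piece starts from the level $u$ and can contain a dividend only at its last index. In each piece with a positive injection, take the interval from its first index to its last positive injection. These intervals give equality in (7) and contain all injections. □

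Define the maximal future loss and the *safe part* of a dividend by

$$M_j=\sup_{k\ge j}\Big(-\sum_{i=j+1}^k\xi_i\Big)\ge0,\qquad A_j=\int_0^{D_j}\mathbf 1\{M_j\le u+y\}\,dy.$$

**Lemma 3.2** (Balance of safe dividends). *Assume that all $M_j$ are finite, and let $H_j=\max\{Y_j,M_j\}$. Then*

$$H_{j-1}+\xi_j=H_j+A_j. \tag{8}$$

**Proof.** Since $M_{j-1}=(M_j-\xi_j)^+$ and $Y_{j-1}\ge0$,

$$H_{j-1}+\xi_j=\max\{Y_{j-1}+\xi_j,\ M_j,\ \xi_j\}=\max\{Y_{j-1}+\xi_j,\ M_j\}.$$

If $D_j=0$, then $Y_j=(Y_{j-1}+\xi_j)^+$, and the last expression equals $H_j$ because $M_j\ge0$. If $D_j>0$, then $Y_j=u$, and it equals

$$\max\{u+D_j,M_j\}=\max\{u,M_j\}+A_j.\qquad\square$$

We shall also use the following fact about finite nonnegative random variables:

$$V,V'\text{ equally distributed},\quad \mathbf E|V-V'|<\infty\quad\Longrightarrow\quad\mathbf E(V-V')=0. \tag{9}$$

Indeed, $\min\{V,k\}-\min\{V',k\}$ has mean zero and is dominated by $|V-V'|$.

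### 3.2 Smoothing over the initial capital

We slightly extend the discrete time model. Let period $t$ consist of two payments,

$$\xi_{2t-1}=-z_t(x)\le0,\qquad \xi_{2t}=b_t(x),\qquad g_t=b_t-z_t. \tag{10}$$

Both payments are integrable and concave in $x$, and for each $x$ the pairs $(z_t,b_t)$ are i.i.d. Ruin is checked after every payment, so that $\psi(x,v)=\mathbf P\{M_0>v\}$. Model (4) is the case $z_t=0$. The extra payment is needed only in Section 6.

Fix $(x,u)$. The first *cycle* of (5) lasts

$$\theta=\min\{t\ge1:\ Y_{2t}=u\}$$

periods. Its total injection is $\hat L=L_{2\theta}$. Odd payments produce no dividends, so its only possible dividend is $\hat D=D_{2\theta}\le b_\theta^+$. For $1\le t<\theta$ we have $u>Y_{2t}=u+S_t+L_{2t}$. Therefore

$$S_t<0\quad(1\le t<\theta),\qquad \hat D=S_\theta+\hat L. \tag{11}$$

In particular $\theta$ does not exceed the first weak ascending ladder epoch of $S$, which has finite mean because $m>0$ [7, Chapter XII]. Also $\hat L\le\sum_{t\le\theta}(z_t+|b_t|)$, so $\hat L$ is integrable by Wald's identity.

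Define the *recourse function* $\ell$ and the ratio $\Psi$ by

$$\ell(x,u)=\frac{\mathbf E\hat L}{\mathbf E\theta},\qquad \Psi(x,u)=\frac{\ell(x,u)}{m(x)+\ell(x,u)}. \tag{12}$$

By (11) and Wald's identity,

$$\mathbf E\hat D=(m+\ell)\,\mathbf E\theta>0. \tag{13}$$

**Theorem 3.1** (Recourse and smoothed ruin). *In model (10):*

*(i) $\ell$ is jointly convex on $X\times[0,\infty)$, and all sublevel sets of $\Psi$ are convex;*

*(ii) if $\eta$ has the density $\mathbf P\{\hat D>y\}/\mathbf E\hat D$, $y\ge0$, then*

$$\Psi(x,u)=\mathbf E\,\psi(x,u+\eta). \tag{14}$$

**Proof.** (i) By (6), $L_N$ is a maximum of convex functions of $(x,u)$. For each $(x,u)$ the cycles are i.i.d., so $L_{2t}/t\to\ell(x,u)$ a.s. by the renewal reward theorem. The convexity inequality involves only three points and passes to this limit. For $0\le\beta<1$ the inequality $\Psi\le\beta$ means $(1-\beta)\ell-\beta m\le0$, and $m$ is concave.

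(ii) The $M_j$ are a.s. finite, since $S_t/t\to m>0$ and $z_t/t\to0$. Summing (8) over the first cycle gives

$$S_\theta-A_{2\theta}=\max\{u,M_{2\theta}\}-\max\{u,M_0\}.$$

The left-hand side is integrable, as $0\le A_{2\theta}\le\hat D$. Since $\theta$ is a stopping time, $M_{2\theta}$ is independent of the first cycle and is distributed as $M_0$. By (9),

$$\mathbf EA_{2\theta}=\mathbf ES_\theta=m\,\mathbf E\theta.$$

The same independence gives

$$\mathbf EA_{2\theta}=\int_0^\infty\mathbf P\{\hat D>y\}\big(1-\psi(x,u+y)\big)\,dy=\mathbf E\hat D\,\big(1-\mathbf E\psi(x,u+\eta)\big).$$

By (13), $1-\mathbf E\psi(x,u+\eta)=m/(m+\ell)$. □

The right-hand side of (14) is a ruin probability with randomly perturbed initial capital, as in [6]. Here the process itself selects the distribution of the perturbation, which depends on $(x,u)$.

## 4 Convexity of ruin constraints

### 4.1 Continuous time

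Without upward jumps, the perturbation in (14) disappears as the periods shrink.

**Theorem 4.1** (Convexity of ultimate ruin constraints). *Assume that Assumption A holds and that each $S(x)$ is a Lévy process without upward jumps. Then:*

*(i) the function $\Lambda=m\psi/(1-\psi)$, with values in $[0,\infty]$, is jointly convex on $X\times[0,\infty)$;*

*(ii) every set $\{(x,u):\psi(x,u)\le\beta\}$ is convex, and $U_\beta$ is convex on $X$ for $0<\beta<1$;*

*(iii) for $u>0$, every local minimum of $\psi(\cdot,u)$ on $X$ is global.*

**Proof.** (i) For $h=2^{-k}$ apply Theorem 3.1 with $z_t=0$ and $b_t=S_{th}-S_{(t-1)h}$. Mark the corresponding objects by the index $h$. The mean gain per period is $mh$, so

$$\frac{\ell_h}{h}=m\,\frac{\Psi_h}{1-\Psi_h}$$

is convex in $(x,u)$. Pointwise limits preserve convexity. It is therefore enough to show that $\Psi_h(x,u)\to\psi(x,u)$ for fixed $(x,u)$.

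Fix $\delta>0$. We have $(\hat D-\delta)^+\le\sum_{t\le\theta}(b_t-\delta)^+$. By Wald's identity and (13),

$$\mathbf P\{\eta_h>\delta\}=\frac{\mathbf E(\hat D-\delta)^+}{\mathbf E\hat D}\le\frac{\mathbf E(S_h-\delta)^+}{mh}. \tag{15}$$

Let $\bar S_h=\sup_{t\le h}S_t$. The process crosses positive levels without overshoot, so the strong Markov property gives

$$\mathbf P\{\bar S_h>a+a'\}\le\mathbf P\{\bar S_h>a\}\,\mathbf P\{\bar S_h>a'\},\qquad a,a'>0.$$

Using this twice, and then Markov's inequality, we obtain

$$\mathbf E(S_h-\delta)^+\le\int_0^\infty\mathbf P\{\bar S_h>\delta+y\}\,dy\le\mathbf P\{\bar S_h>\delta/2\}^2\,\mathbf E\bar S_h\le\frac4{\delta^2}\,(\mathbf E\bar S_h)^3.$$

Removing the jumps below $-1$ raises the path and leaves a square integrable martingale plus a linear drift. Doob's inequality then gives $\mathbf E\bar S_h=O(\sqrt h)$. Hence the right-hand side of (15) tends to zero.

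By (14),

$$\psi_h(x,u+\delta)\,\mathbf P\{\eta_h\le\delta\}\le\Psi_h(x,u)\le\psi(x,u).$$

The paths are right-continuous and the grids are nested, so $\psi_h(x,v)\uparrow\psi(x,v)$ for every $v$. Thus all limit points of $\Psi_h(x,u)$ lie between $\psi(x,u+\delta)$ and $\psi(x,u)$. Finally, $\psi(x,v)=\mathbf P\{\sup_t(-S_t)>v\}$ is right-continuous in $v$. Letting $\delta\downarrow0$ proves (i).

(ii) For $0\le\beta<1$ the set is described by the convex inequality (2). For $0<\beta<1$ it is the epigraph of $U_\beta$. Other values of $\beta$ are trivial.

(iii) For $u>0$ we have $\beta:=\psi(x,u)<1$ [9, Theorem 8.1]. Suppose that $\psi(x',u)<\beta$. The convex function in (2) vanishes at $x$ and is negative at $x'$. It is then negative on the segment $(x,x']$, so $x$ is not a local minimum. □

Since $\Lambda$ is nonincreasing in $u$, the function $\Lambda(x,u(x))$ is convex for any concave $u(x)\ge0$. This covers initial expenditure with a convex cost.

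**Corollary 4.1** (Mergers and allocation of capital). *Let $(S^1,\dots,S^n)$ be a Lévy process whose components have no upward jumps and have finite positive means $m_i$. Let $\psi_i$ be their ruin probabilities and $\psi_\Sigma$ that of their sum. For nonempty $B\subseteq\{1,\dots,n\}$ let $U_\beta(B)$ be the required capital for $\sum_{i\in B}S^i$. Then:*

*(i) for all $u_i>0$,*

$$\frac{\sum_im_i}{1-\psi_\Sigma(\sum_iu_i)}\le\sum_i\frac{m_i}{1-\psi_i(u_i)},$$

*and in particular $\psi_\Sigma(\sum_iu_i)\le\max_i\psi_i(u_i)$;*

*(ii) $U_\beta(B\cup B')\le U_\beta(B)+U_\beta(B')$ for disjoint $B,B'$;*

*(iii) there are numbers $a_i$ with $\sum_ia_i=U_\beta(\{1,\dots,n\})$ and $\sum_{i\in B}a_i\le U_\beta(B)$ for every $B$.*

**Proof.** Take $X=R^n_+\setminus\{0\}$ and $S(x)=\sum_ix_iS^i$. Then $m$ is linear. The functions $m/(1-\psi)=m+\Lambda$ of $(x,u)$ and $U_\beta$ of $x$ are convex and positively homogeneous, hence subadditive. This gives (i) and (ii).

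For (iii), take a subgradient $a$ of $U_\beta$ at $(1,\dots,1)$. By homogeneity, $\langle a,x\rangle\le U_\beta(x)$ on $X$, with equality at $(1,\dots,1)$. □

The union bound gives only $\psi_\Sigma(\sum_iu_i)\le\sum_i\psi_i(u_i)$. By (i), a merger that pools the capital is never more likely to fail than its weakest participant.

### 4.2 Discrete time

**Theorem 4.2** (Convexity up to one premium). *In model (4), assume that Assumption A holds and $g_t(x)\le c$. Then the quasiconvex function $\Psi$ satisfies*

$$\kappa\,\psi(x,u+\kappa c)\le\Psi(x,u)\le\psi(x,u),\qquad0<\kappa\le1. \tag{16}$$

*Hence any minimizer $\hat x$ of $\Psi(\cdot,u)$ satisfies, for all these $\kappa$ simultaneously,*

$$\psi(\hat x,u+\kappa c)\le\frac1\kappa\,\inf_{x\in X}\psi(x,u). \tag{17}$$

**Proof.** Since $\hat D\le c$, the variable $\eta$ has a nonincreasing density on $[0,c]$. Thus $\mathbf P\{\eta\le\kappa c\}\ge\kappa$. Now (16) follows from (14) and the monotonicity of $\psi(x,\cdot)$. For every $x\in X$,

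$$\kappa\psi(\hat x,u+\kappa c)\le\Psi(\hat x,u)\le\Psi(x,u)\le\psi(x,u).\qquad\square$$

With $\kappa=1$, the convex set $\{x:\Psi(x,u)\le\beta\}$ contains every decision that is feasible with capital $u$, and all its points are feasible with capital $u+c$. The extra capital does not depend on the size of the catastrophes.

Dependence between periods can be allowed at the cost of a constant factor.

**Proposition 4.1** (Dependent periods). *Assume that Assumption A holds and that, for each $x$:*

*(i) the sequence $g_t(x)\le c$ is stationary and ergodic;*

*(ii) $K^{-1}\mathbf P(B)\le\mathbf P(B\mid g_1,\dots,g_t)\le K\,\mathbf P(B)$ for all $t$ and all events $B$ determined by $g_{t+1},g_{t+2},\dots$*

*Take $\xi_j=g_j$ in (5). Then $\ell=\lim_N\mathbf EL_N/N$ exists and is convex in $(x,u)$, and for $0<\kappa\le1$,*

$$K^{-1}\kappa\,\psi(x,u+\kappa c)\le\frac{\ell}{m+\ell}\le K\psi(x,u).$$

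**Proof.** By (6) and stationarity, $\mathbf EL_N$ is convex in $(x,u)$ and superadditive in $N$. It is at most $N\mathbf E|g_1|$. So the limit exists and is convex.

From (5), $\mathbf E\sum_{j\le N}D_j=N(m+\ell)+o(N)$. From (8), $\sum_{j\le N}A_j=S_N+H_0-H_N$. Since $0\le H_j-M_j\le u$, the difference $M_0-M_N$ is integrable, and it has mean zero by (9). Thus $\mathbf E\sum_{j\le N}A_j=Nm+O(1)$, and

$$\sum_{j\le N}\mathbf E\int_0^{D_j}\mathbf P\{M_j>u+y\mid g_1,\dots,g_j\}\,dy=\sum_{j\le N}\mathbf E(D_j-A_j)=N\ell+o(N).$$

By (ii), the $j$th term on the left is at most $K\psi(x,u)\mathbf ED_j$. Since $D_j\le c$ implies $\min\{D_j,\kappa c\}\ge\kappa D_j$, it is at least $K^{-1}\kappa\psi(x,u+\kappa c)\mathbf ED_j$. Divide by $N$ and pass to the limit. □

Condition (ii) holds, for example, when the gains are modulated by a stationary finite Markov chain with positive transition probabilities.

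## 5 Limits of convexity

### 5.1 Sharpness in discrete time

Fix weights $w_i\ge0$ with $\sum_{i=1}^nw_i=1$, and a number $0<q\le1/4$. For $x\in[0,1]^n$ let

$$g_t(x)=\begin{cases}1&\text{with probability }1-q,\\-x_i&\text{with probability }qw_i,\quad i=1,\dots,n.\end{cases} \tag{18}$$

The gains are affine, $c=1$ and $m(x)\ge1/2$. Write $w(x>y)$ for the total weight of the indices with $x_i>y$. For $y\ge0$,

$$q\,w(x>y)\le\psi(x,y)\le q\,w(x>y)+3q^2. \tag{19}$$

The lower bound is the probability of ruin in the first period. For the upper bound, compare with the walk with steps $+1$ and $-1$, which ever descends by $k$ units with probability $(q/(1-q))^k$. After an initial gain, ruin requires this walk to descend by at least two units. After an initial loss that is survived, it requires a descent by at least one unit. These two cases contribute at most $2q^2/(1-q)\le3q^2$.

**Proposition 5.1** (No better quasiconvex bound). *Let $0\le\kappa<\kappa'\le1$. There is a model (18) for which no quasiconvex function $f$ on $[0,1]^n$ satisfies $\kappa'\psi(x,\kappa)\le f(x)\le\psi(x,0)$ for all $x$.*

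**Proof.** Choose integers $s,n$ with $\kappa<s/n<\kappa'$, and take equal weights. The point $\bar x=(s/n,\dots,s/n)$ is the average of the 0–1 vectors with $s$ ones. By (19) and quasiconvexity,

$$\kappa'q\le f(\bar x)\le qs/n+3q^2.$$

This is false for small $q$. □

To treat arbitrary algorithms we use a result of Bansal and Khot [3]. A *cover* of a hypergraph is a set of vertices meeting every edge. Assume the Unique Games Conjecture. Then, for each $k\ge2$ and $\gamma>0$, it is NP-hard to distinguish the following two cases for a $k$-uniform hypergraph with vertex weights summing to one:

(a) there are disjoint vertex sets $V_1,\dots,V_k$, each of weight at least $(1-\gamma)/k$, such that every edge has at most one vertex in each of them;

(b) every cover has weight at least $1-\gamma$.

**Theorem 5.1** (Optimality of the factor $1/\kappa$). *Assume the Unique Games Conjecture. Let $0<\kappa<1$ and $1\le A<1/\kappa$. There is $\epsilon>0$ such that, for model (18) and a polytope $X\subseteq[0,1]^n$, it is NP-hard to find $\hat x\in X$ with*

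$$\psi(\hat x,\kappa)\le A\inf_{x\in X}\psi(x,0)+\epsilon.$$

**Proof.** Choose integers $s,k$ with $\kappa<s/k<1/A$. Choose a rational $0<\gamma\le1/4$ with

$$A(s/k+4\gamma)+\gamma<1-\gamma,$$

and put $q=\gamma$, $\epsilon=\gamma^2$. Given a weighted $k$-uniform hypergraph, let

$$X=\Big\{x\in[0,1]^n:\ \sum_{i\in e}x_i\ge s\ \text{ for every edge }e\Big\}. \tag{20}$$

For every $x\in X$ the set $C(x)=\{i:x_i\ge s/k\}$ is a cover, and its weight is at most $w(x>\kappa)$.

In case (a), the complement of $V_1\cup\dots\cup V_{k-s}$ has weight at most $s/k+\gamma$ and meets every edge in at least $s$ vertices. Its indicator belongs to $X$, so (19) gives $\inf_X\psi(\cdot,0)\le q(s/k+4\gamma)$. By (19) again, the weight of $C(\hat x)$ is at most

$$\psi(\hat x,\kappa)/q\le A(s/k+4\gamma)+\gamma<1-\gamma.$$

In case (b) this weight is at least $1-\gamma$. Thus $\hat x$ distinguishes the two cases. □

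### 5.2 Finite horizon

Let $\psi_T$ denote the probability of ruin on $[0,T]$. We use the following theorem of Dinur, Guruswami, Khot and Regev [5]: for $k\ge3$ it is NP-hard to approximate the smallest cover of a $k$-uniform hypergraph within any constant factor below $k-1$.

**Proposition 5.2** (Intractability on a finite horizon). *Fix $A\ge1$. There is $\epsilon>0$ for which the following problem is NP-hard. Given model (3) with finitely many scenarios, linear claims, $\pi=1$, $m\ge1/2$, and a polytope $X\subseteq[0,1]^n$, find $\hat x\in X$ with*

$$\psi_1(\hat x,A)\le A\inf_{x\in X}\psi_1(x,1)+\epsilon/n.$$

**Proof.** We may increase $A$ to an integer. Take $k=2A+4$ and a $k$-uniform hypergraph with at least one edge. Define $X$ and $C(x)$ as in (20), with $s=1$. Put $B=k(A+2)$ and $\lambda=\epsilon=1/(2B)$. Let a claim equal $Bx_i$, with $i$ uniform on $\{1,\dots,n\}$. Then $m\ge1/2$.

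A claim with $i\in C(x)$ exceeds $A+1$, so it causes ruin if it arrives before time 1. Hence

$$\psi_1(x,A)\ge1-e^{-\lambda|C(x)|/n}\ge\frac{\lambda|C(x)|}{2n}.$$

The indicator $x^*$ of a smallest cover $C^*$ has $\psi_1(x^*,1)\le\lambda|C^*|/n$. Therefore

$$|C(\hat x)|\le2A|C^*|+2\le(k-2)|C^*|,$$

and the theorem of [5] applies. □

Long horizons are still accessible when $S_1$ has finite variance. Ruin after time $T$ requires $S_t/t<0$ for some $t\ge T$. The maximal inequality for the reversed martingale $S_t/t$ then gives

$$0\le\psi-\psi_T\le\frac{\operatorname{Var}S_1}{m^2T}.$$

## 6 Stochastic optimization procedure

Fix $u$ and omit it from the notation. We minimize $\Psi$ in model (10), where $z_t=z(x,\omega_t)$, $b_t=b(x,\omega_t)$, and the $\omega_t$ are i.i.d. This includes two cases.

*Discrete time.* Here $z=0$, and $\Psi$ is the smoothed ruin probability (14).

*Cramér–Lundberg process.* Take $z=Z(x,\omega)$ and $b=\pi(x)\tau$, where $\tau$ is an independent exponential time of rate $\lambda$. Now $m$ is the expected profit per claim. Since $Y_{2t-1}\le u$, lack of memory shows that $\hat D$ has the exponential law of $\pi(x)\tau$, and so does $\eta$. Thus $\eta$ supplies the premium earned before the first claim. By (14), $\Psi$ is exactly the probability of ultimate ruin of process (3).

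**Assumption B.** *The set $X$ is convex and compact, with diameter $\Delta$. There are measurable subgradients $\nabla z$ and supergradients $\nabla b$ in $x$, and positive constants $m_0,\sigma,G$, such that on $X$*

$$m\ge m_0,\qquad\mathbf E(z+|b|)^2\le\sigma^2,\qquad\mathbf E(|\nabla z|+|\nabla b|)^2\le G^2.$$

Given deterministic step sizes $\rho_k>0$, the procedure is as follows.

*Step* 0: choose $x^1\in X$ and set $k=1$.

*Step* 1: at $x^k$ simulate one cycle of (5). Record $\hat L$ and the last index $j^*$ of a positive injection in the cycle ($j^*=0$ if there is none). Put

$$a=-\sum_{j\le j^*}\nabla\xi_j(x^k).$$

*Step* 2: simulate one more independent period, with gain $g'$ and supergradient $\nabla g'$. Put

$$\zeta=g'a-\hat L\,\nabla g',\qquad x^{k+1}=\Pi_X(x^k-\rho_k\zeta),$$

where $\Pi_X$ is the Euclidean projection. Increase $k$ and return to Step 1.

As in [6], the vector $a$ differentiates the reserve at the time of its minimum, here within a cycle. There is no kernel factor and no smoothing parameter.

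**Lemma 6.1** (Subgradient from one cycle). *Under Assumption B, $\mathbf Ea/\mathbf E\theta$ is a subgradient of $\ell$ at the current point $x$, and its norm is at most $G$.*

**Proof.** Run (5) at $x$ indefinitely, obtaining i.i.d. triples $(\theta_i,\hat L_i,a_i)$. If cycle $i$ contains an injection, let $J_i$ run from its first payment to its last injection. Equality holds in (7) for $J_i$. By concavity, for every $x'\in X$,

$$-u-\sum_{j\in J_i}\xi_j(x')\ge\hat L_i+\langle a_i,x'-x\rangle.$$

In the other cycles $\hat L_i=0$ and $a_i=0$. Apply (6) at $x'$, with the same scenarios and these intervals:

$$L_{2(\theta_1+\dots+\theta_k)}(x')\ge\sum_{i\le k}\big(\hat L_i+\langle a_i,x'-x\rangle\big).$$

Wald's identity gives $\mathbf E|a|\le G\,\mathbf E\theta$. Divide by $\theta_1+\dots+\theta_k$ and let $k\to\infty$. The strong law gives

$$\ell(x')\ge\ell(x)+\langle\mathbf Ea/\mathbf E\theta,\ x'-x\rangle.\qquad\square$$

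**Lemma 6.2** (Moments). *Under Assumption B, put $r=\sigma/m_0\ge1$ and $\Gamma=12\sigma Gr^2$. Then $\mathbf E\theta\le4r^2$ and $\mathbf E|\zeta|^2\le\Gamma^2$.*

**Proof.** Write $\|\cdot\|$ for the $L^2$ norm. We know that $\mathbf E\theta<\infty$. By (11), $S_\theta\le|g_\theta|$, so

$$m\theta\le|g_\theta|+|S_\theta-m\theta|.$$

Wald's first and second identities give

$$\mathbf Eg_\theta^2\le\mathbf E\sum_{t\le\theta}g_t^2\le\sigma^2\mathbf E\theta,\qquad\mathbf E(S_\theta-m\theta)^2\le\sigma^2\mathbf E\theta.$$

Thus $\mathbf E\theta\le\|\theta\|\le2r\sqrt{\mathbf E\theta}$. It follows that $\sqrt{\mathbf E\theta}\le2r$ and $\|\theta\|\le4r^2$.

For any nonnegative $v_t=v(\omega_t)$ in $L^2$, centering and Wald's second identity give

$$\Big\|\sum_{t\le\theta}v_t\Big\|\le\|v_1\|\big(\|\theta\|+\sqrt{\mathbf E\theta}\big)\le6r^2\|v_1\|.$$

Hence $\|a\|\le6r^2G$ and $\|\hat L\|\le6r^2\sigma$. The extra period is independent of the cycle, so $\|\zeta\|\le\sigma\|a\|+G\|\hat L\|\le\Gamma$. □

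**Theorem 6.1** (Global convergence). *Assume that Assumptions A and B hold in model (10). Then $\Psi$ attains its minimum $\Psi^*$ on $X$, and an iteration uses at most $4r^2+1$ periods on average. Moreover:*

*(i) if $\rho_k=\Delta/(\Gamma\sqrt N)$, then $\bar x=N^{-1}\sum_{k\le N}x^k$ satisfies*

$$\mathbf E\Psi(\bar x)-\Psi^*\le\frac{12\,\Delta G\sigma^3}{m_0^4\sqrt N};$$

*(ii) if $\sum_k\rho_k=\infty$ and $\sum_k\rho_k^2<\infty$, then $x^k$ converges a.s. to a global minimizer of $\Psi$.*

**Proof.** The function $\ell$ is $G$-Lipschitz by Lemma 6.1. So is $m$, which has the supergradient $\mathbf E\nabla g'$. Hence $\Psi$ is continuous and attains its minimum. The function

$$F=(1-\Psi^*)\ell-\Psi^*m=(m+\ell)(\Psi-\Psi^*)$$

is convex, and $F\ge m_0(\Psi-\Psi^*)\ge0$.

Let $x^*$ be any minimizer, and write $\ell^*=\ell(x^*)$, $m^*=m(x^*)$. At a point $x$, independence gives $\mathbf E\zeta=m\,\mathbf Ea-\ell\,\mathbf E\theta\,\mathbf E\nabla g'$. By Lemma 6.1 and the concavity of $m$,

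$$\begin{aligned}\langle\mathbf E\zeta,x-x^*\rangle&\ge\mathbf E\theta\,\big[m(\ell-\ell^*)-\ell(m-m^*)\big]\\&=\mathbf E\theta\,(m^*+\ell^*)F(x)\ \ge\ m_0F(x).\end{aligned}$$

The projection is nonexpansive, so Lemma 6.2 yields

$$\mathbf E\big[\,|x^{k+1}-x^*|^2\mid x^1,\dots,x^k\big]\le|x^k-x^*|^2-2\rho_km_0F(x^k)+\rho_k^2\Gamma^2. \tag{21}$$

(i) Take expectations in (21), sum over $k\le N$, and use the convexity of $F$. This gives $\mathbf EF(\bar x)\le\Delta\Gamma/(m_0\sqrt N)$. Division by $m_0$ proves the bound.

(ii) Apply the almost supermartingale theorem [14] to (21). Almost surely, $|x^k-x^*|$ converges and $\sum_k\rho_kF(x^k)<\infty$. The convergence holds simultaneously for a countable dense set of minimizers, and hence for all minimizers. Since $\sum_k\rho_k=\infty$, we have $\liminf_kF(x^k)=0$, so some cluster point is a minimizer. The distance to this point converges, and its limit must be zero. □

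The bound in (i) has no explicit dependence on the dimension or the capital. In discrete time with $g_t\le c$, it combines with (16) to give (17) in expectation, up to an additive error of order $1/(\kappa\sqrt N)$.

For the models of Theorem 5.1 we can take $\sigma=G=1$, $m_0=1/2$ and $\Delta\le\sqrt n$. Thus $O(n/(\kappa\epsilon)^2)$ iterations achieve the factor $1/\kappa$ with expected additive error $\epsilon$. Under the Unique Games Conjecture, every smaller factor is NP-hard to achieve on the same models.

## Concluding remarks

For Lévy reserves without upward jumps that satisfy Assumption A, maximizing a concave profit under a constraint on ultimate ruin is a convex program. The same is true for a group of insurers who exchange risks, each under its own ruin constraint. Within this class of models, ruin constraints therefore create none of the nonconvexity that [6] identifies as an obstacle to equilibrium analysis. In discrete time with bounded gains, the same conclusions hold up to one premium of capital.

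The results concern static decisions that act concavely on the gains. They do not cover feedback policies, interest on the reserve, or general changes in the frequency of claims. The error in Theorem 6.1 is absolute, so very small ruin probabilities would require the cycle estimator to be combined with rare event simulation.
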